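\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\renewcommand{\S}{\mathbf{S}}
\renewcommand{\L}{\mathbf{L}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
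\newcommand{\noise}{\boldsymbol{\varepsilon}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\kmin}{\kappa^*_{\min}}

\title{\textbf{A Short Proof and a Repair of the Recovery Guarantee for Structural Equation Models with Latent Confounders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent confounders make it hard to learn a causal graph from observational data.
Yu and Honorio give an algorithm for linear structural equation models, and state that it recovers the weights and the exact edge set from $n\gtrsim\max\{s\log p,\ rp\}$ samples, for $p$ observed variables, $r$ confounders and sparsity $s$.
We prove their theorem, as stated, in a few lines and without any external result.
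The proof shows that the theorem is vacuous: two of its hypotheses contradict each other at the identity matrix.
We therefore also give an elementary proof of the same error bound, with the same sample size for Gaussian data, under a single curvature condition that confounded models can satisfy.
Under this condition no edge is missed, and thresholding removes all false edges.
A three-node example shows that the thresholding cannot be omitted.
\end{abstract}

\section{Introduction}

Two variables can be correlated because one causes the other, or because a hidden variable drives both.
Causal discovery has to tell these situations apart.
In a linear structural equation model (SEM) with few latent confounders, the precision matrix offers a way to do so: the observed graph contributes a sparse term, and the confounders contribute a low-rank term.

Our goal is a simple proof of the main theorem of Yu and Honorio~\cite{yh}, whose algorithm repeatedly estimates the sparse term and deletes a terminal node.
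Their argument, which is the only one we know, has four stages.
Two lemmas of~\cite{meng} turn assumptions on the Fisher information into Restricted Strong Convexity (RSC) and Structural Incoherence (SI).
A general theorem of~\cite{yang} then bounds the estimation error.
Two propositions of~\cite{ghoshal} convert this bound into graph recovery, and two concentration lemmas give the sample size.

Several other works are close to ours.
The sparse plus low-rank estimator is due to~\cite{cpw}, and~\cite{frot} applied it to learn a Markov equivalence class.
Exact support recovery by estimators of this type is known under irrepresentability conditions~\cite{ravikumar,cpw,peng}, and it can fail without them~\cite{meinshausen}.
Thresholding is a familiar remedy~\cite{wang}.
Frobenius error bounds do not need irrepresentability~\cite{gu,peng}.
We have not seen the contradiction described below noted elsewhere.

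\paragraph{Contributions.}
We prove the deterministic and high-probability forms of the main theorem of~\cite{yh} in full (Theorem~\ref{thm:main}).
The entire proof is Appendix~\ref{app:main}, where one chain of inequalities shows that no model satisfies the hypotheses.
Since this says nothing about how the algorithm behaves, the rest of the paper supplies a guarantee that has content.
We replace the two conflicting hypotheses with one inequality, and derive the same error bound directly from first-order optimality (Theorems~\ref{thm:S} and~\ref{thm:B}).
The only result quoted there is the tail bound for the singular values of a Gaussian matrix.
This second guarantee is a modified statement, and Remark~\ref{rem:changes} lists the modifications.

\section{Preliminaries}

This section fixes notation and recalls the model and the estimator.

\subsection{Notations}

Let $[p]=\{1,\dots,p\}$.
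The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.
The inner product is $\langle\A,\W\rangle=\tr(\A^\top\W)$.
The matrix $\A_E$ agrees with $\A$ on a set $E$ of positions and vanishes elsewhere.
For symmetric $\W$, we write $\tr\W_+$ for the sum of its positive eigenvalues.
This quantity is monotone in the semidefinite order, and $\tr\W=2\tr\W_+-\|\W\|_*$.

In a directed acyclic graph (DAG), a nonempty node set $V$ is \emph{ancestral} if it contains the parents of its members.
These sets are the initial segments of topological orderings, written $V[m,\tau]$ in~\cite{yh}.
A node of $V$ is \emph{terminal in $V$} if it has no child in $V$.

\subsection{The Linear SEM}

The observed vector $\x\in\R^p$ and the latent vector $\z\in\R^r$ follow the acyclic system
\[
\x=\B^*\x+\C\z+\noise_X,\qquad \z=\mathbf D\z+\noise_Z .
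\]
The noise coordinates are centered and uncorrelated, with variances $\sigma_i^2>0$.
The DAG on $[p]$ has an edge $j\to i$ when $\B^*_{i,j}\ne0$.
The rows of $\X\in\R^{n\times p}$ are independent copies of $\x$.
We write $\bSigma^*$ for the covariance of $\x$, and $\widehat\bSigma=\X^\top\X/n$.

\subsection{The Sparse Plus Low-Rank Estimator}

For an ancestral set $V$, let $\N_V$ be the diagonal matrix with entries $\sigma_i^2$, $i\in V$, and put
\[
\bSigma^V=\bSigma^*_{V,V},\qquad
\S^V=(\I-\B^*_{V,V})^\top\N_V^{-1}(\I-\B^*_{V,V}),\qquad
\L^V=(\bSigma^V)^{-1}-\S^V .
\]
Then $\S^V\succ0$, $\L^V\preceq0$ and $\operatorname{rank}\L^V\le r$ (Appendix~\ref{app:model}).
For $V=[p]$ we write $\S^*$ and $\L^*$, and we let $s=|\supp(\S^*)|$.
Given $\lambda,\mu>0$, the estimator $(\widehat\S,\widehat\L)$ on $V$ is any symmetric solution of
\begin{equation}\label{eq:mle}
\min_{\L\preceq0,\ \S+\L\succ0}\quad
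\langle\widehat\bSigma_{V,V},\S+\L\rangle-\log\det(\S+\L)+\lambda\|\S\|_1+\mu\|\L\|_* .
\end{equation}
A solution exists because the objective tends to infinity when $(\S,\L)$ grows or $\S+\L$ approaches a singular matrix.

\section{Main Results}

We begin with the hypotheses of~\cite{yh}, followed by the algorithm and the main theorem.
We then give the guarantee under a satisfiable condition.
Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Conditions on the Fisher Information}

Let $E=\supp(\S^*)$ and let $U$ be the column space of $\L^*$.
Put $\cP_E\bDelta=\bDelta_E$.
Let $\cP_U$ be the orthogonal projection onto the matrix subspace attached to $U$, which in~\cite{meng} consists of the matrices with columns in $U$.
The complementary projections are $\cP_{E^\perp}$ and $\cP_{U^\perp}$.
The structural error sets are
\[
\cC(E)=\{\bDelta:\|\cP_{E^\perp}\bDelta\|_1\le3\|\cP_E\bDelta\|_1\},\qquad
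\cC(U)=\{\bDelta:\|\cP_{U^\perp}\bDelta\|_*\le3\|\cP_U\bDelta\|_*\}.
\]
The Fisher information $\F^*=\bSigma^*\otimes\bSigma^*$ acts by $\F^*\bDelta=\bSigma^*\bDelta\bSigma^*$.
Both of the next assumptions originate in~\cite{meng}.

\begin{assumption}[\textbf{Restricted Fisher Eigenvalue}, Assumption 3.1 in~\cite{yh}]\label{as:rfe}
For some $\kmin>0$, every $\bDelta\in\cC(E)\cup\cC(U)$ satisfies $\langle\bDelta,\F^*\bDelta\rangle\ge\kmin\|\bDelta\|_F^2$.
\end{assumption}

\begin{assumption}[\textbf{Structural Fisher Incoherence}, Assumption 3.2 in~\cite{yh}]\label{as:sfi}
For some $M>6$, each of $\cP_E\F^*\cP_U$, $\cP_{E^\perp}\F^*\cP_U$, $\cP_E\F^*\cP_{U^\perp}$ and $\cP_{E^\perp}\F^*\cP_{U^\perp}$ has largest singular value at most
\[
\frac{M-6}{16M}\cdot\frac{\kmin}{\Lambda^2},
\qquad\text{where}\quad
\Lambda=2+3\max\left\{\frac{\lambda\sqrt{|E|}}{\mu\sqrt{\dim U}},\ \frac{\mu\sqrt{\dim U}}{\lambda\sqrt{|E|}}\right\}.
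\]
\end{assumption}

We say that these assumptions hold \emph{on $V$} if they hold for $\bSigma^V,\S^V,\L^V$ in place of $\bSigma^*,\S^*,\L^*$.

\subsection{Identifiability from Finitely Many Samples}

Given a curvature constant $\kappa>0$, set
\begin{equation}\label{eq:m}
a=\max\{\lambda\sqrt s,\ \mu\sqrt r\},\qquad m=6a/\kappa .
\end{equation}
By eq.~\eqref{eq:entries} in Appendix~\ref{app:model}, the two margin conditions of~\cite{yh} read as follows.

\begin{assumption}[\textbf{Margins}, Assumption 3.11(i)--(ii) in~\cite{yh}]\label{as:margin}
For every ancestral set $V$:
\begin{description}
\item[i)] $\S^V_{j,j}-\S^V_{i,i}>2m$ whenever $i$ is terminal in $V$ and $j\in V$ is not;
\item[ii)] every nonzero entry of $\S^V$ exceeds $m$ in absolute value.
\end{description}
\end{assumption}

Every node is terminal in some ancestral set, so (ii) gives $m\sigma_i^2<1$.
Throughout, $c$ is any number with $c\ge\max_{i\in[p]}\sigma_i^2/(1-m\sigma_i^2)$.

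\subsection{The Algorithm and Its Stated Guarantee}

Algorithm~\ref{alg} with $\theta=0$ computes the estimate $\widehat\B$ of~\cite{yh}.
Positive thresholds will be used from Section~\ref{sec:repair} on.

\begin{algorithm}[ht]
\caption{Removing terminal nodes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\widehat\bSigma$, penalties $\lambda,\mu>0$, threshold $\theta\ge0$
\STATE $V\gets[p]$; $\widehat\B\gets\mathbf 0$
\WHILE{$|V|>1$}
\STATE Solve eq.~\eqref{eq:mle} on $V$, and pick $i\in V$ minimizing $\widehat\S_{i,i}$
\STATE $\widehat\B_{i,j}\gets-\widehat\S_{i,j}/\widehat\S_{i,i}$ for each $j\in V\setminus\{i\}$ with $|\widehat\S_{i,j}|>\theta$
\STATE $V\gets V\setminus\{i\}$
\ENDWHILE
\RETURN $\widehat\B$
\end{algorithmic}
\end{algorithm}

The deterministic guarantees concern data for which
\begin{equation}\label{eq:event}
\lambda\ge2\|\widehat\bSigma-\bSigma^*\|_\infty,\qquad \mu\ge2\|\widehat\bSigma-\bSigma^*\|_2 .
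\end{equation}
For the probabilistic ones, fix $C_1\ge3/2$, $C_2\ge1$ and $\epsilon>0$.
Let $\bar\sigma^*=\max_i\bSigma^*_{i,i}$, $\rho^*=\|\bSigma^*\|_2$, $c_1=960C_1\bar\sigma^*/\kappa$ and $c_2=96C_2\rho^*/\kappa$.
The requirements are
\begin{equation}\label{eq:tuning}
\begin{gathered}
\lambda=160C_1\bar\sigma^*\sqrt{\frac{\log p}{n}},\qquad \mu=16C_2\rho^*\sqrt{\frac pn},\\
n\ge\max\left\{4C_1^2\log p,\ C_2^2p,\ \frac{c^2(1+\|\B^*\|_\infty)^2}{\epsilon^2}\max\{c_1^2s\log p,\ c_2^2rp\}\right\},
\end{gathered}
\end{equation}
and the failure probability is $\eta=4p^{-2(C_1-1)}+2\exp(-C_2^2p/2)$.

\begin{theorem}[\textbf{Recovery of $\B$}, Theorems 3.12 and 3.13 in~\cite{yh}]\label{thm:main}
Let Assumptions~\ref{as:rfe} and~\ref{as:sfi} hold on every ancestral set with a common $\kmin$, and let Assumption~\ref{as:margin} hold with $\kappa=\frac{M-2}{2(M-1)}\kmin$.
Run Algorithm~\ref{alg} with $\theta=0$.
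\begin{description}
\item[a)] Under eq.~\eqref{eq:event}, $\|\widehat\B-\B^*\|_\infty\le c(1+\|\B^*\|_\infty)m$ and $\supp(\widehat\B)=\supp(\B^*)$.
\item[b)] Under eq.~\eqref{eq:tuning}, with probability at least $1-\eta$, $\|\widehat\B-\B^*\|_\infty\le\epsilon$ and $\supp(\widehat\B)=\supp(\B^*)$.
\end{description}
\end{theorem}

The reason is that Assumption~\ref{as:rfe} requires $\langle\I,\F^*\I\rangle\ge\kmin p$, whereas Assumption~\ref{as:sfi} allows at most $\kmin p/200$.

\begin{remark}
The contradiction does not depend on how the subspaces are chosen.
The four operators in Assumption~\ref{as:sfi} sum to $\F^*$, so that assumption forces $\|\F^*\|_2\le\kmin/100$.
Then no nonzero matrix satisfies the inequality in Assumption~\ref{as:rfe}.
\end{remark}

One might hope to rescue the theorem by assuming RSC and SI directly.
This also excludes confounding.

\begin{claim}\label{cl:si}
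If $\L^*\ne\mathbf 0$, the RSC and SI conditions in the conclusion of Proposition 3.3 of~\cite{yh} cannot both hold.
\end{claim}

\subsection{Recovery Guarantees under a Satisfiable Condition}\label{sec:repair}

From now on we drop Assumptions~\ref{as:rfe} and~\ref{as:sfi}, and $\kappa$ is the constant in the assumption below.
We also take $s=\max_V|\supp(\S^V)|$, over ancestral $V$, in eqs.~\eqref{eq:m} and~\eqref{eq:tuning}.
This is the previous value unless some entry of $\S^*$ vanishes by cancellation.

Fix an ancestral $V$ and let $E=\supp(\S^V)$.
A pair $(\A,\W)$ of symmetric matrices, thought of as errors in $\S^V$ and $\L^V$, is \emph{admissible} if
\begin{equation}\label{eq:cone}
\W\preceq-\L^V
\qquad\text{and}\qquad
\lambda\|\A\|_1+\mu\|\W\|_*\le4\bigl(\lambda\|\A_E\|_1+\mu\tr\W_+\bigr).
\end{equation}
Write $\|\bDelta\|_V^2=\tr(\bSigma^V\bDelta\bSigma^V\bDelta)$ for the squared Fisher norm of a symmetric $\bDelta$.

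\begin{assumption}[\textbf{Joint Restricted Eigenvalue}]\label{as:joint}
For every ancestral $V$ and every admissible pair with $\|\A\|_F\ge m/2$,
\[
\|\A+\W\|_V^2\ge\kappa\bigl(\|\A\|_F^2+\|\W\|_F^2\bigr).
\]
\end{assumption}

RSC and SI combine to give this inequality, with the same constant, on $\cC(E)\times\cC(U)$; see eq.~\eqref{eq:rscsi}.
We impose it on a set that provably contains the estimation error.
Joint conditions of this kind are implicit in~\cite{yang} and explicit in~\cite{gu}.
The exemption of small errors plays the role of the tolerance term of~\cite{negahban}.
Section~\ref{sec:examples} verifies the assumption in a confounded model.

\begin{theorem}[\textbf{Deterministic bound for $\S$}]\label{thm:S}
Under Assumptions~\ref{as:margin}(ii) and~\ref{as:joint} and eq.~\eqref{eq:event}, every solution of eq.~\eqref{eq:mle} on every ancestral $V$ satisfies $\|\widehat\S-\S^V\|_F<m/2$.
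\end{theorem}

The proof runs the usual cone argument~\cite{negahban} on the first-order optimality condition, as in~\cite{loh}.
Two facts keep it short.
On negative semidefinite matrices the nuclear norm is linear, so no low-rank subspaces are needed.
The gradient of $-\log\det$ also obeys a global monotonicity inequality, so we need neither a Taylor expansion nor the hypothesis of~\cite[Theorem 1]{meng} that the estimate is already near the truth.
That inequality is standard for self-concordant functions~\cite{nesterov}, whose statistical use is developed in~\cite{bach}.
We verify it in one line.

\begin{theorem}[\textbf{Recovery of $\B$ under the joint condition}]\label{thm:B}
Let Assumptions~\ref{as:margin} and~\ref{as:joint} hold, and run Algorithm~\ref{alg} with $0\le\theta\le m/2$.
\begin{description}
\item[a)] Under eq.~\eqref{eq:event}, nodes are removed in reverse topological order,
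\[
\|\widehat\B-\B^*\|_\infty\le\tfrac12\,c(1+\|\B^*\|_\infty)m,
\qquad\text{and}\qquad
\supp(\B^*)\subseteq\supp(\widehat\B).
\]
If $\theta=m/2$, the two supports are equal.
\item[b)] If the noise vector is Gaussian and eq.~\eqref{eq:tuning} holds, then with probability at least $1-\eta$ the conclusions of (a) hold and $\|\widehat\B-\B^*\|_\infty\le\epsilon/2$.
\end{description}
\end{theorem}

The passage from $\widehat\S$ to $\widehat\B$ follows~\cite{ghoshal,yh}.
Because Theorem~\ref{thm:S} gives $m/2$ where~\cite{yh} has $m$, the original margins already separate zero entries from nonzero ones.

\begin{remark}\label{rem:changes}
Besides its curvature hypothesis, Theorem~\ref{thm:B} asks for three things that Theorem~\ref{thm:main} does not.
First, $s$ bounds the sparsity on all ancestral sets, since deleting a node can undo a cancellation.
Second, part (b) assumes Gaussian noise, which is the setting of the concentration lemmas that~\cite{yh} takes from~\cite{meng}.
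Third, excluding false edges uses a threshold.
Claim~\ref{cl:fork} shows that equality of supports can fail for $\theta=0$.
\end{remark}

\section{Validation on Explicit Models}\label{sec:examples}

Assumption~\ref{as:joint} can be checked with the degree and incoherence parameters of~\cite{cspw}.
Let $d$ be the largest number of nonzero entries in a row of any $\S^V$.
Let $\xi_V=\max_i\|\P_V\e_i\|_2$, where $\P_V$ projects orthogonally onto the column space of $\L^V$.
Let $\nu$ be the smallest eigenvalue of $\bSigma^*$.

\begin{proposition}[\textbf{A sufficient condition}]\label{prop:suff}
Suppose $r\ge1$, $8d\lambda\le\mu$ and $\sqrt\kappa\le\nu\mu/(35a)$.
If each ancestral $V$ satisfies $8\xi_V\mu\le\lambda$ or $\|\L^V\|_*\le m/32$, then Assumption~\ref{as:joint} holds.
\end{proposition}

Thus it suffices that the confounding on each ancestral set is either spread out or weak.
Our first example uses both alternatives.
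We have not optimized its constants, which are very large.

\begin{claim}[\textbf{A confounded path}]\label{cl:path}
Let $x_i=\frac12x_{i-1}+z/\sqrt p+\varepsilon_i$ for $i\in[p]$, where $x_0=0$ and $z,\varepsilon_1,\dots,\varepsilon_p$ are independent standard Gaussians.
Then $\|\L^*\|_2>1/8$.
There are absolute constants $\kappa,K,p_0$ such that, for $p\ge p_0$ and $n\ge Kp\log p$, all hypotheses of Theorem~\ref{thm:B}(b) hold with $\epsilon=1/6$ and suitable $C_1,C_2$.
\end{claim}

\begin{claim}[\textbf{A false edge}]\label{cl:fork}
Let $x_1=\varepsilon_1$, $x_2=2x_1+\varepsilon_2$ and $x_3=2x_1+\varepsilon_3$, with unit noise variances, $r=1$ and $\C=\mathbf 0$.
Take $\mu=24\lambda$ with $\lambda$ sufficiently small.
Then Assumptions~\ref{as:margin} and~\ref{as:joint} hold.
Yet on every data set satisfying eq.~\eqref{eq:event}, Algorithm~\ref{alg} with $\theta=0$ joins nodes $2$ and $3$.
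\end{claim}

Every model satisfies Assumption~\ref{as:rfe} on all ancestral sets with $\kmin=\nu^2$.
Hence this example also shows that Theorem~\ref{thm:main} becomes false if Assumption~\ref{as:sfi} is simply deleted.

\section{Concluding Remarks}

The main theorem of~\cite{yh} holds because its hypotheses are inconsistent.
Its error bound survives under a joint curvature condition, and its exact edge recovery survives after thresholding.
One limitation remains.
If $V$ consists of a single parentless node, the pair $(\L^V,-\L^V)$ is admissible and sums to zero, so Assumption~\ref{as:joint} forces $|\L^V|<m/2$.
For a fixed model with a confounded parentless node, our guarantee therefore does not reach arbitrarily small $m$.
It would be interesting to analyze a variant that estimates the low-rank term once, on all nodes, and reuses it on the small sets.

\appendix

\section{Covariance and Precision Matrices on Ancestral Sets}\label{app:model}

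Let $V$ be ancestral and $\T=\I-\B^*_{V,V}$.
Then $\T\x_V=\C_V\z+(\noise_X)_V$, where $\C_V$ consists of the rows of $\C$ indexed by $V$.
The two summands are uncorrelated, so
\begin{equation}\label{eq:cov}
\bSigma^V=\T^{-1}\bigl(\N_V+\C_V\operatorname{Cov}(\z)\C_V^\top\bigr)\T^{-\top}.
\end{equation}
Thus $\mathbf H=\bSigma^V-(\S^V)^{-1}$ is positive semidefinite of rank at most $r$.
Inversion reverses the semidefinite order, so $\L^V\preceq0$.
The identity $\L^V=-(\bSigma^V)^{-1}\mathbf H\S^V$ gives $\operatorname{rank}\L^V\le r$.
Finally, expanding $\S^V=\T^\top\N_V^{-1}\T$ gives
\begin{equation}\label{eq:entries}
\S^V_{j,j}=\frac1{\sigma_j^2}+\sum_{l\in V}\frac{(\B^*_{l,j})^2}{\sigma_l^2}\quad(j\in V),
\qquad
\S^V_{i,i}=\frac1{\sigma_i^2},\quad
\S^V_{i,j}=-\frac{\B^*_{i,j}}{\sigma_i^2}\quad(i\text{ terminal in }V,\ j\ne i).
\end{equation}

\section{Proofs}\label{app:proofs}

The first subsection is the complete proof of the main theorem, and it uses nothing from the others.

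\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $V=[p]$.
The diagonal of $\S^*$ is positive, so $\cP_E\I=\I$ and $\I\in\cC(E)$.
Since $\Lambda\ge5$, the bound in Assumption~\ref{as:sfi} is at most $\kmin/400$.
(If $U=\{0\}$, then $\Lambda=\infty$ and the bound is zero.)
Apply Assumption~\ref{as:rfe}, split $\I=\cP_U\I+\cP_{U^\perp}\I$, and apply Assumption~\ref{as:sfi}:
\[
\kmin\,p\ \le\ \langle\I,\F^*\I\rangle
\ =\ \langle\I,\cP_E\F^*\cP_U\I\rangle+\langle\I,\cP_E\F^*\cP_{U^\perp}\I\rangle
\ \le\ \frac{\kmin\,p}{200}.
\]
This contradicts $\kmin>0$.
The hypotheses are never met, and both (a) and (b) follow.
\end{proof}

\subsection{Proof of Claim~\ref{cl:si}}

\begin{proof}
Let $f(\bDelta)$ be the unpenalized loss in eq.~\eqref{eq:mle} at the precision matrix $\S^*+\L^*+\bDelta$.
The two conditions assert that, for some $\kappa>0$ and all small $\A\in\cC(E)$ and $\W\in\cC(U)$,
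\begin{gather*}
f(\A)-f(\mathbf 0)-\langle\nabla f(\mathbf 0),\A\rangle\ge\kappa\|\A\|_F^2,\\
|f(\A+\W)+f(\mathbf 0)-f(\A)-f(\W)|\le\tfrac\kappa2\bigl(\|\A\|_F^2+\|\W\|_F^2\bigr).
\end{gather*}
The Hessian of $f$ at $\mathbf 0$ is $\F^*$.
Scaling symmetric $\A\in\cC(E)$ and $\W\in\cC(U)$ to zero therefore gives
\begin{equation}\label{eq:rscsi}
\langle\A,\F^*\A\rangle\ge2\kappa\|\A\|_F^2,\qquad
|\langle\A,\F^*\W\rangle|\le\tfrac\kappa2\bigl(\|\A\|_F^2+\|\W\|_F^2\bigr).
\end{equation}
(RSC also gives the first inequality for $\W$.)
Take a unit vector $\bu\in U$, and put $\A=\e_1\e_1^\top\in\cC(E)$ and $\W=\A+\bu\bu^\top/3$.
Then $\W\in\cC(U)$, since $\|\cP_{U^\perp}\W\|_*\le1\le3\bu^\top\W\bu\le3\|\cP_U\W\|_*$.
Moreover $\langle\A,\F^*(\bu\bu^\top)\rangle=(\e_1^\top\bSigma^*\bu)^2\ge0$ and $\|\W\|_F\le4/3$.
Hence $2\kappa\le\langle\A,\F^*\A\rangle\le\langle\A,\F^*\W\rangle\le25\kappa/18$, a contradiction.
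\end{proof}

\subsection{Proof of Theorem~\ref{thm:S}}

\begin{proof}
Write $\bSigma,\S,\L$ for $\bSigma^V,\S^V,\L^V$.
Put $\A=\widehat\S-\S$, $\W=\widehat\L-\L$, $\bDelta=\A+\W$ and $\widehat\bOmega=\widehat\S+\widehat\L$, and let
\[
t=\|\bDelta\|_V,\qquad Q=\lambda\|\A_E\|_1+\mu\tr\W_+,\qquad R=\lambda\|\A\|_1+\mu\|\W\|_*\ \ge Q .
\]
Moving from $(\widehat\S,\widehat\L)$ toward the feasible point $(\S,\L)$ cannot decrease the objective.
As the penalty is convex,
\[
\langle\widehat\bSigma_{V,V}-\widehat\bOmega^{-1},\bDelta\rangle
\le\lambda\bigl(\|\S\|_1-\|\widehat\S\|_1\bigr)+\mu\bigl(\|\L\|_*-\|\widehat\L\|_*\bigr)\le2Q-R .
\]
The last step uses $\|\S\|_1-\|\widehat\S\|_1\le2\|\A_E\|_1-\|\A\|_1$ and $\|\L\|_*-\|\widehat\L\|_*=\tr\W=2\tr\W_+-\|\W\|_*$.
Eq.~\eqref{eq:event} passes to principal submatrices, so $\langle\bSigma-\widehat\bSigma_{V,V},\bDelta\rangle\le R/2$.
The eigenvalues $h_k$ of $\bSigma^{1/2}\bDelta\bSigma^{1/2}=\bSigma^{1/2}\widehat\bOmega\bSigma^{1/2}-\I$ satisfy $\sum_kh_k^2=t^2$ and $-1<h_k\le t$.
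Therefore
\begin{equation}\label{eq:basic}
\frac{t^2}{1+t}\ \le\ \sum_k\frac{h_k^2}{1+h_k}\ =\ \langle\bSigma-\widehat\bOmega^{-1},\bDelta\rangle\ \le\ 2Q-\frac R2 .
\end{equation}
In particular $R\le4Q$.
Since also $\W\preceq-\L$, the pair $(\A,\W)$ is admissible, and $\W$ has at most $r$ positive eigenvalues.
With $\alpha=\|\A\|_F$ and $\beta=\|\W\|_F$, Cauchy--Schwarz gives $Q\le a(\alpha+\beta)$.
Using $R\ge Q$ and $a=\kappa m/6$ in eq.~\eqref{eq:basic}, we obtain
\begin{equation}\label{eq:scalar}
\frac{t^2}{1+t}\le\frac{\kappa m}{4}(\alpha+\beta).
\end{equation}

Next, $\kappa m^2<1$.
Indeed, the pair $(-\S,-\L)$ is admissible, and $\|\S\|_F^2>|V|m^2$ by Assumption~\ref{as:margin}(ii) applied to the diagonal.
Assumption~\ref{as:joint} then gives $|V|=\|\S+\L\|_V^2>\kappa|V|m^2$.

Now suppose $\alpha\ge m/2$.
Assumption~\ref{as:joint} gives $t^2\ge\kappa(\alpha^2+\beta^2)>0$, and hence $\alpha+\beta\le t\sqrt{2/\kappa}$.
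By eq.~\eqref{eq:scalar}, $t/(1+t)\le m\sqrt{2\kappa}/4<3/8$, so $1+t<8/5$.
A second use of eq.~\eqref{eq:scalar} yields
\[
\alpha^2+\beta^2\le\frac{2m}5(\alpha+\beta),
\qquad\text{that is,}\qquad
\Bigl(\alpha-\frac m5\Bigr)^2+\Bigl(\beta-\frac m5\Bigr)^2\le\frac{2m^2}{25}.
\]
Thus $\alpha\le(1+\sqrt2)m/5<m/2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}
(a) Suppose the current set $V$ is ancestral, as it is at the start.
By Theorem~\ref{thm:S}, all entries of $\A=\widehat\S-\S^V$ are smaller than $m/2$ in absolute value.
By Assumption~\ref{as:margin}(i), the selected node $i$ is terminal in $V$, so $V\setminus\{i\}$ is again ancestral.

Let $j\in V\setminus\{i\}$.
Eq.~\eqref{eq:entries} gives $\S^V_{i,j}+\B^*_{i,j}\S^V_{i,i}=0$ and $\widehat\S_{i,i}>\sigma_i^{-2}-m\ge1/c$.
Hence
\[
\left|-\frac{\widehat\S_{i,j}}{\widehat\S_{i,i}}-\B^*_{i,j}\right|
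=\frac{|\A_{i,j}+\B^*_{i,j}\A_{i,i}|}{\widehat\S_{i,i}}
\le\tfrac12\,c(1+\|\B^*\|_\infty)m .
\]
By Assumption~\ref{as:margin}(ii), $|\widehat\S_{i,j}|>m/2$ exactly when $\B^*_{i,j}\ne0$.
So a threshold $\theta\le m/2$ discards only true zeros, and $\theta=m/2$ discards all of them.
The other entries of row $i$, and the row of the last remaining node, vanish in both $\widehat\B$ and $\B^*$.

(b) Under eq.~\eqref{eq:tuning} we have $m=\max\{c_1\sqrt{s\log p/n},\,c_2\sqrt{rp/n}\}$, so $c(1+\|\B^*\|_\infty)m\le\epsilon$.
It remains to show that eq.~\eqref{eq:event} fails with probability at most $\eta$.
We may assume $p\ge2$, since otherwise $\eta>1$.

We use~\cite[Theorem II.13]{ds}: for $k\le n$ and $u>0$, with probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times k$ matrix of independent standard Gaussians lie within $\sqrt k+u$ of $\sqrt n$.
Put $\delta=(\sqrt k+u)/\sqrt n$ and suppose $\delta\le2$.
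For a set $J$ of $k$ nodes, whitening the corresponding columns of $\X$ shows that, with the same probability,
\[
\|(\widehat\bSigma-\bSigma^*)_{J,J}\|_2\le(2\delta+\delta^2)\|\bSigma^*_{J,J}\|_2\le4\delta\|\bSigma^*_{J,J}\|_2 .
\]
For $J=[p]$, take $u=C_2\sqrt p$.
Then $\delta\le2C_2\sqrt{p/n}\le2$, and the right side is at most $\mu/2$.
For $|J|=2$, take $u=2\sqrt{C_1\log p}\ge\sqrt2$.
Then $\delta\le4C_1\sqrt{\log p/n}\le2$, and the right side is at most $8\delta\bar\sigma^*\le\lambda/2$.
Every entry lies in such a $2\times2$ block.
The total failure probability is at most $2e^{-C_2^2p/2}+2\binom p2p^{-2C_1}\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:suff}}

\begin{proof}
Let $(\A,\W)$ be admissible with $\|\A\|_F\ge m/2$.
Put $\delta=\|\A+\W\|_F$ and $b=a/\mu\ge1$.
The entrywise sign matrix of $\W_E$ has spectral norm at most $d$, so $\|\W_E\|_1\le d\|\W\|_*$.
Thus $\|\A_E\|_1\le\sqrt s\,\delta+d\|\W\|_*$.
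Since $8d\lambda\le\mu$, eq.~\eqref{eq:cone} implies
\begin{equation}\label{eq:absorb}
\lambda\|\A\|_1+\frac\mu2\|\W\|_*\le4a\delta+4\mu\tr\W_+ .
\end{equation}

Suppose $8\xi_V\mu\le\lambda$, and write $\P=\P_V$.
From $\W\preceq-\L^V$ we get $(\I-\P)\W(\I-\P)\preceq0$, that is, $\W\preceq\P\W+(\I-\P)\W\P$.
Expanding $\A$ entry by entry gives $\|\P\A\|_*\le\xi_V\|\A\|_1$.
Hence
\[
\tr\W_+\le2\|\P\W\|_*\le2\sqrt r\,\delta+2\xi_V\|\A\|_1,
\]
and eq.~\eqref{eq:absorb} gives $\|\W\|_*\le24b\delta$.

Suppose instead $\|\L^V\|_*\le m/32$.
Then $\tr\W_+\le\|\L^V\|_*\le\|\A\|_F/16\le(\delta+\|\W\|_*)/16$, and eq.~\eqref{eq:absorb} gives $\|\W\|_*\le17b\delta$.

In both cases $\|\W\|_F\le24b\delta$ and $\|\A\|_F\le25b\delta$.
Therefore
\[
\kappa\bigl(\|\A\|_F^2+\|\W\|_F^2\bigr)\le\kappa(35b\delta)^2\le\nu^2\delta^2\le\|\A+\W\|_V^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:path}}

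\begin{proof}
The ancestral sets are $V=[k]$.
The matrix $\S^V$ is tridiagonal, with diagonal $(5/4,\dots,5/4,1)$ and adjacent entries $-1/2$.
So $d\le3$, $s=3p-2$, and Assumption~\ref{as:margin} holds for $m=1/10$.
The singular values of $\I-\B^*$ lie in $[1/2,3/2]$, so by eq.~\eqref{eq:cov} the eigenvalues of $\bSigma^*$ lie in $[4/9,8]$.
Inverting eq.~\eqref{eq:cov} gives
\[
\L^V=-\frac{\mathbf w\mathbf w^\top}{p+k},\qquad \mathbf w=(\tfrac12,\dots,\tfrac12,1)^\top,\qquad\|\mathbf w\|_2^2=\frac{k+3}4 .
\]
Hence $\|\L^*\|_2>1/8$, $\|\L^V\|_*\le k/p$ and $\xi_V\le2/\sqrt k$.

Choose $\kappa=10^{-10}$, $\lambda=\kappa/(60\sqrt s)$ and $\mu=\lambda\sqrt p/300$.
Then $a=\lambda\sqrt s$, $m=1/10$ and $a/\mu<520$, so $\sqrt\kappa\le\nu\mu/(35a)$.
Also $8d\lambda\le\mu$ for large $p$.
If $k\le p/320$, then $\|\L^V\|_*\le m/32$.
Otherwise $8\xi_V\mu\le16\sqrt{320}\,\lambda/300<\lambda$.
Proposition~\ref{prop:suff} now gives Assumption~\ref{as:joint}.

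Define $C_1,C_2$ by the two equalities in eq.~\eqref{eq:tuning}.
Both $\lambda\sqrt p$ and $\mu$ are bounded below by absolute constants, so $C_1\ge3/2$ and $C_2\ge1$ once $n\ge Kp\log p$ with $K$ large.
The three lower bounds on $n$ are equivalent to $\lambda\le80\bar\sigma^*$, $\mu\le16\rho^*$ and $\frac32cm\le\epsilon$.
They hold with $c=10/9$ and $\epsilon=1/6$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:fork}}

\begin{proof}
Here every $\L^V$ vanishes, $d=3$, $a=\mu$, and
\[
\bSigma^*=\begin{bmatrix}1&2&2\\2&5&4\\2&4&5\end{bmatrix},\qquad
\S^*=\begin{bmatrix}9&-2&-2\\-2&1&0\\-2&0&1\end{bmatrix}.
\]
Proposition~\ref{prop:suff} gives Assumption~\ref{as:joint} with $\kappa=(\nu/35)^2$.
Take $\lambda<1$ so small that $m<1$, which gives Assumption~\ref{as:margin}.

Consider the first iteration.
We have $\widehat\L=\mathbf 0$: otherwise, as $\|\widehat\L\|_1\le3\|\widehat\L\|_*$, the feasible pair $(\widehat\S+\widehat\L,\mathbf 0)$ would have a smaller objective.
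Stationarity in $\S$ then reads $\bGamma:=\widehat\S^{-1}=\widehat\bSigma+\lambda\mathbf Z$, where $\|\mathbf Z\|_\infty\le1$ and $\mathbf Z_{i,j}$ is the sign of $\widehat\S_{i,j}$ whenever that entry is nonzero.
By Theorem~\ref{thm:S}, $\mathbf Z_{1,1}=1$ and $\mathbf Z_{1,2}=\mathbf Z_{1,3}=-1$.
Together with eq.~\eqref{eq:event}, this gives
\[
\bGamma_{1,1}\ge1,\qquad 0<\bGamma_{1,2},\bGamma_{1,3}\le2-\frac\lambda2,\qquad\bGamma_{2,3}\ge4-\frac{3\lambda}2 .
\]
By the cofactor formula,
\[
-\widehat\S_{2,3}\det\bGamma=\bGamma_{1,1}\bGamma_{2,3}-\bGamma_{1,2}\bGamma_{1,3}\ge\frac\lambda2-\frac{\lambda^2}4>0 .
\]
By Theorem~\ref{thm:B}(a), the first node removed is $2$ or $3$.
Hence $\widehat\B_{2,3}\ne0$ or $\widehat\B_{3,2}\ne0$, although neither edge is in the graph.
\end{proof}

\end{document}
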